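\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\var}{var}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Periodic averaging for measure functional differential equations with long state--dependent delays and an application to extremum seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We correct and extend the periodic averaging principle of Mesquita, Oliveira and dos Reis for measure functional differential equations with state--dependent delays. For bounded Lipschitz right-hand sides we obtain an error of order $\eps$ on intervals of length $1/\eps$. We allow point delays that oscillate rapidly and whose Lipschitz constant in the state is of order $1/\eps$, and this order cannot be increased. The initial history is either slowly varying or, when the delayed time moves forward, of bounded variation in a fading memory space. In general the delay has to be averaged together with the right-hand side; the earlier statement is false without additional hypotheses. For point delays and slowly varying histories, the estimate holds on the whole half-line if the averaged solution tends to a linearly exponentially stable equilibrium. In that setting we also treat forcing terms that pass through the delay. As an application, gradient extremum seeking for a quadratic map, with small gain and a smooth bounded delay of nonvanishing slope, has residual estimation error $O(\omega^{-1/2})$ at dither frequency $\omega$, and the exponent is optimal.
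\end{abstract}

\section{Introduction}

Averaging for retarded equations has been studied since the 1960s, first for delays comparable with the period of the forcing (\cite{Hale,LW}) and later for much longer delays (\cite{HV90}). Lakrib and Sari \cite{LS} proved convergence on finite intervals, without a rate, for functionals that are merely continuous. Their framework admits state--dependent delays when all data are continuous. Impulsive equations with an argument depending on the unknown were considered in \cite{MB}, and periodic averaging for generalized, impulsive and retarded equations in \cite{MS}. For linear systems, a rapidly varying time--dependent delay is known to act as a distributed delay (\cite{MVN,KFM}).

Our subject is the measure equation
\begin{equation}\label{x}
x(t)=x(0)+\eps\int_0^t f(s,x_{\rho(s,x_s)})\dd h(s)+\eps^2\int_0^t g(s,x_{\rho(s,x_s)})\dd h(s),\qquad x_0=\phi,
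\end{equation}
where $x_a(\theta)=x(a+\theta)$ for $\theta\le0$, both $f$ and ${\rm d}h$ are $T$--periodic, and $g$, $\rho$, $\phi$ may depend on $\eps$. The closest earlier result is due to Mesquita, Oliveira and dos Reis \cite[Theorem 4.1]{MOR}. It asserts that, under their conditions (C1)--(C9), $x$ stays within $O(\eps)$ of the solution of
\begin{equation}\label{y}
y(t)=y(0)+\eps\int_0^t f_0(y_{\rho(s,y_s)})\dd s,\quad y_0=\phi,\qquad f_0(\psi)=\frac1T\int_0^Tf(u,\psi)\dd h(u),
\end{equation}
on $[0,L/\eps]$. Three of those conditions are restrictive. Condition (C6) asks that $f(s,x_a)$ be Lipschitz in $a$ even for discontinuous $x$, which excludes point delays. Condition (C8) asks the same of $\rho$, with a constant of order $\eps$. Condition (C9) bounds the Lipschitz constant $\Lambda$ of $\rho$ in the state independently of $\eps$. However, a fixed state--dependent delay in a system forced at frequency $1/\eps$ has $\Lambda$ of order $1/\eps$ once the system is put in the form \eqref{x}. Moreover, we show in Example \ref{false} that (C1)--(C9) do not imply the asserted conclusion.

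We therefore average the delay together with $f$. Writing $P_j=[jT,(j+1)T)$, we consider
\begin{equation}\label{z}
z'(t)=\frac\eps T\int_{jT}^{(j+1)T}f\big(s,z_{\rho(s,z_t)+t-s}\big)\dd h(s)\quad\text{for a.e. }t\in P_j,\qquad z_0=\phi .
\end{equation}
This equation is autonomous if the delay $s-\rho(s,\psi)$ is $T$--periodic in $s$, and it is \eqref{y} if the delay does not depend on $s$. Our main result, Theorem \ref{main}, is the estimate
\begin{equation}\label{est}
\sup_{0\le t\le L/\eps}|x(t)-z(t)|\le C\eps(1+W)\,e^{C\eps\Lambda(1+W)},
\end{equation}
where $W$ measures the roughness of $\phi$. Apart from boundedness, Lipschitz and measurability conditions, it requires that either $W=0$ or the delayed times move forward from period to period. Conditions (C6) and (C8) are not used. Thus the error is $O(\eps)$ for $\Lambda=O(1/\eps)$, even for histories with jumps. The same estimate holds for \eqref{y} when its delayed time is nearly monotone. Examples show that the factor $\eps W$ and the exponential growth in $\eps\Lambda$ both occur.

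In Section \ref{sec:half} we pass to the half-line, for point delays and under a stability hypothesis on the averaged equation. There the periodic forcing may itself be evaluated at the delayed time. This happens in the extremum seeking problem of \cite{MOR}, it is not covered by the hypotheses above, and it changes the order of the error. For the gradient scheme without predictor, Section \ref{sec:es} finds the optimal exponent when the delay has nonvanishing slope. Quantitative results on extremum seeking with time--dependent delays can be found in \cite{YF,LZS,JFY}.

Several ideas are borrowed. The fact that a state--dependent functional is Lipschitz when one of the two compared functions is Lipschitz comes from \cite{MNP}. Lemma \ref{cross} is a discrete relative of the transversality argument for discontinuous equations in \cite{Br}. Linearization with frozen delay is taken from \cite{CH}, and the use of attraction to extend an averaging estimate is classical (\cite{SVM}). Fractional rates caused by a vanishing frequency appear, for ordinary equations, in \cite{CLMV}.

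\medskip
\textbf{Preliminaries.}~~A function is \emph{regulated} if it has finite one-sided limits everywhere. A left--continuous nondecreasing $h$ defines a measure by $\mu([a,b))=h(b)-h(a)$. For bounded Borel $G$, the Perron--Stieltjes integral $\int_a^bG\dd h$ equals $\int_{[a,b)}G\dd\mu$ (see \cite{MST}). We use the following standard facts.

\emph{Discrete Gronwall inequality.} If $\beta_j\ge0$ and $0\le E_m\le A+\sum_{j<m}\beta_jE_j$ for $0\le m\le N$, then $E_N\le A\exp\sum_{j<N}\beta_j$.

\emph{Abel's inequality.} If $\nu$ is a complex measure on an interval and $G$ has bounded variation there, then
\begin{equation}\label{abel}
\Big|\int G\dd\nu\Big|\le C(\sup|G|+\var G)\sup_I|\nu(I)|,
\end{equation}
where $I$ runs over all subintervals. Indeed, the Jordan decomposition reduces this to nonnegative monotone $G$, whose superlevel sets are intervals.

\emph{Van der Corput's lemma} (\cite[Chapter VIII]{St}). Let $\varphi$ be real and smooth, with $|\varphi^{(p)}|\ge\lambda>0$ on an interval $I$. If $p\ge2$, or if $p=1$ and $\varphi'$ is monotone, then $|\int_Ie^{\ii\varphi(u)}\dd u|\le c_p\lambda^{-1/p}$.

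\emph{Linear equations} (\cite[Chapters 6 and 7]{HV93}). If the autonomous linear equation $w'=\mathcal Lw_\sigma$ with maximal delay $r$ is exponentially stable, there is $K_1\ge1$ such that solutions of $w'=\mathcal Lw_\sigma+p(\sigma)$ satisfy
\begin{equation}\label{voc}
|w(\sigma)|\le K_1\Big(\sup_{[S-r,S]}|w|+\|p\|_{L^\infty(S,\sigma)}\Big),\qquad\sigma\ge S .
\end{equation}

\emph{Halanay's inequality} (\cite{Hal}). If $V\ge0$ is continuous and its upper right derivative is at most $-\kappa V(\sigma)+\kappa'\sup_{[\sigma-r,\sigma]}V$, where $0\le\kappa'<\kappa$, then $V$ decays exponentially, uniformly for bounded initial segments.

\section{The phase space and the roughness of a history}

Fix $T>0$, $\ell\ge0$ and $\eps\in(0,1]$. Let $\B$ be a normed space of regulated functions $(-\infty,0]\to\R^n$, let $\phi\in\B$, and let $\hat\phi$ be the extension of $\phi$ to $\R$ by the constant $\phi(0)$. We assume:
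\begin{itemize}
\item[(P1)] Every regulated $\psi$ with bounded support lies in $\B$, and $\|\psi\|_\B\le K\sup|\psi|$.
\item[(P2)] There is $a_0\in[-\infty,0]$ such that $\hat\phi_a\in\B$ for all real $a\ge a_0$.
\end{itemize}
For $a<a_0$ we agree that $x_a$ means $x_{a_0}$. Axiom (A2) of \cite{MOR} gives (P2) with $a_0=0$. It also gives (P1) when its function $k_3$ is bounded, as is assumed in the proof of \cite[Theorem 4.1]{MOR}.

For $k\in\mathbb Z$, put
\[
v_k=\sup_{a,b\in\overline{P_k}}\|\hat\phi_a-\hat\phi_b\|_\B,\qquad w_k=\max\{v_k-\ell\eps,0\},\qquad W=\sum_{k\in\mathbb Z}w_k .
\]
We call $W$ the \emph{roughness} of $\phi$. Our model is the fading memory space $\B_\gamma$, $\gamma>0$, of regulated functions with finite norm $\sup_{\theta\le0}e^{\gamma\theta}|\psi(\theta)|$. It satisfies (P1), and (P2) for every $a_0$.

\begin{lemma}\label{rough}
Let $\B=\B_\gamma$, and let $o_k$ be the oscillation of $\hat\phi$ on $\overline{P_k}$.
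\begin{itemize}
\item[\rm(i)] If $a_0=0$, then $v_k=0$ for $k<0$ and $v_k\le4e^{-\gamma kT}\|\phi\|_\B$ for $k\ge0$.
\item[\rm(ii)] For every $a_0$, we have $W\le2(1-e^{-\gamma T})^{-1}\sum_ko_k$.
\item[\rm(iii)] If $\phi$ has Lipschitz constant at most $\ell\eps/T$, then $W=0$.
\end{itemize}
\end{lemma}
\begin{proof}
For $a\ge0$, the function $\hat\phi_a-\phi(0)$ vanishes on $[-a,0]$, so
\begin{equation}\label{fade}
\|\hat\phi_a-\phi(0)\|_\B\le2e^{-\gamma a}\|\phi\|_\B .
\end{equation}
This gives (i). Considering each interval $-(i+1)T\le\theta\le-iT$ separately, we get $v_k\le\sum_{i\ge0}e^{-\gamma iT}(o_{k-i-1}+o_{k-i})$, which gives (ii). In case (iii), $v_k\le\ell\eps$.
\end{proof}

\begin{example}
Let $\phi(\theta)=\Phi(\eps\theta)$ in $\B_\gamma$. If $\Phi$ is Lipschitz, then $W=0$ for a suitable $\ell$. If $\Phi$ has bounded variation, then $W$ is bounded independently of $\eps$. If $\Phi$ is constant outside a bounded interval, then $\eps W=O(\eps^\beta)$ for $\beta$--H\"older $\Phi$, and $\eps W\to0$ for every regulated $\Phi$, by Riemann's integrability criterion.
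\end{example}

\section{Comparison of approximate solutions}

Fix $L,M,\alpha,c,d>0$. We impose the following conditions on $f,g\colon[0,\infty)\times\B\to\R^n$, $\rho\colon[0,\infty)\times\B\to\R$ and $h\colon[0,\infty)\to\R$.
\begin{itemize}
\item[(H1)] $h$ is left--continuous and nondecreasing, and $h(t+T)-h(t)=\alpha$ for all $t$.
\item[(H2)] $f$ is $T$--periodic in $s$, $|f|,|g|\le M$, and $|f(s,\psi)-f(s,\chi)|\le M\|\psi-\chi\|_\B$.
\item[(H3)] $\rho(s,\psi)\le s$ and
\[
|\rho(s,\psi)-\rho(s,\chi)|\le\Lambda_0|\psi(0)-\chi(0)|+\Lambda_1\|\psi-\chi\|_\B,
\]
where $\Lambda_1w_j\le d$ for $j\ge0$. We put $\Lambda=\Lambda_0+\Lambda_1$.
\item[(H4)] For every regulated continuation $x$ of $\phi$, the functions $f(s,x_a)$, $g(s,x_a)$ and $\rho(s,x_a)$ are Borel in $(s,a)$.
\end{itemize}
The restriction $\Lambda_1w_j\le d$ is void if $W=0$ or if the delay depends only on time and the current value. In \cite{MOR} the Lipschitz condition on $f$ is stated in integrated form for constant arguments, but it is applied to varying arguments, so we state it pointwise.

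In this section and the next, $C$ denotes constants depending only on $T$, $\ell$, $K$, $L$, $M$, $\alpha$, $c$, $d$. In particular, they do not depend on $\eps$, $\Lambda$ or $W$. Our estimates are trivial if $W=\infty$, so in their proofs we take $W<\infty$. Put $N=\lfloor L/(\eps T)\rfloor$.

We call a regulated $x\colon(-\infty,L/\eps]\to\R^n$ \emph{slow} if $x_0=\phi$ and its oscillation on each $\overline{P_j}\cap[0,L/\eps]$ is at most $2M\alpha\eps$. All solutions of \eqref{x}, \eqref{y} and \eqref{z} are slow. We write $\rho^x(t)=\rho(t,x_t)$ and say that $x$ \emph{advances} if
\begin{equation}\label{adv}
\rho^x(t+jT)-\rho^x(t)\ge cj-d\qquad\text{for }j\in\mathbb N,\ \ 0\le t\le t+jT\le L/\eps .
\end{equation}

\begin{remark}
Condition \eqref{adv} does not restrict the behavior of the delay within a period, and it can often be checked from the data. It holds with $c=T$ if the delay is bounded by $d$. It also holds for all solutions of the three equations if the delay is $T$--periodic in $s$, $\Lambda_1=0$ and $2M\alpha\eps\Lambda_0\le T-c$, because they satisfy $|x(t+jT)-x(t)|\le2M\alpha\eps j$.
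\end{remark}

For $a,b\in\R$, let $\langle a,b\rangle$ be the set of integers $k$ with $\min\{a,b\}<(k+1)T$ and $\max\{a,b\}\ge kT$. It has at most $2+|a-b|/T$ elements. Put $w\langle a,b\rangle=\sum_{k\in\langle a,b\rangle}w_k$.

\begin{lemma}\label{shift}
If $x,z$ are slow, $t\in[0,L/\eps]$ and $a,b\le t$, then
\[
\|x_a-z_b\|_\B\le K\sup_{[0,t]}|x-z|+C\eps(1+|a-b|)+w\langle a,b\rangle .
\]
\end{lemma}
\begin{proof}
By (P1), the first term bounds $\|x_a-z_a\|_\B$. The function $\zeta=z-\hat\phi$ vanishes on $(-\infty,0]$. Hence (P1) and slowness give $\|\zeta_a-\zeta_b\|_\B\le2KM\alpha\eps(2+|a-b|/T)$. Finally, $\|\hat\phi_a-\hat\phi_b\|_\B\le\sum_{k\in\langle a,b\rangle}(\ell\eps+w_k)$.
\end{proof}

The last term need not be small when $a$ is close to $b$, since a jump of the history may lie between them. The next lemma charges each $w_k$ only once, in the first period in which it lies between the two delayed times.

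\begin{lemma}\label{cross}
Suppose that $p_j-p_i\ge c(j-i)-d$ and $q_j-q_i\ge c(j-i)-d$ for $0\le i\le j<N$. Then there are $b_j\ge0$, Borel functions of the two sequences, such that $\sum_jb_j\le W$ and
\[
\sum_{j<m}w\langle p_j,q_j\rangle\le C\sum_{j<m}b_j(1+|p_j-q_j|)\qquad\text{for all }m\le N .
\]
\end{lemma}
\begin{proof}
Let $S_k=\{j:k\in\langle p_j,q_j\rangle\}$. If $S_k\neq\emptyset$, let $i=i(k)$ be its least element. For $j\in S_k$,
\begin{align*}
(k+1)T>\min\{p_j,q_j\}&\ge\min\{p_i,q_i\}+c(j-i)-d\\
&\ge kT-|p_i-q_i|+c(j-i)-d .
\end{align*}
Thus $S_k$ has at most $C(1+|p_i-q_i|)$ elements, and none of them is smaller than $m$ unless $i(k)<m$. Exchange the order of summation and take $b_j=\sum_{i(k)=j}w_k$.
\end{proof}

The \emph{defect} of a slow function is
\[
\mathcal E(x)=\max_{0\le m\le N}\Big|x(mT)-x(0)-\eps\int_0^{mT}f(s,x_{\rho^x(s)})\dd h(s)\Big| .
\]

\begin{theorem}\label{comp}
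Assume {\rm(P1), (P2)} and {\rm(H1)--(H4)}. Let $x,z$ be slow, and suppose that $W=0$ or that both advance. Then
\[
\sup_{[0,L/\eps]}|x-z|\le C\big(\mathcal E(x)+\mathcal E(z)+\eps(1+W)\big)e^{C\eps\Lambda(1+W)} .
\]
\end{theorem}
\begin{proof}
Let $E_j=\eps+\max_{0\le i\le j}|x(iT)-z(iT)|$. By slowness, $|x-z|\le CE_j$ up to time $\min\{(j+1)T,L/\eps\}$.

Fix $u\in[0,T)$, and for $j<N$ put $p_j=\rho^x(jT+u)$ and $q_j=\rho^z(jT+u)$. By (H3) and (P1), $p_j,q_j\le(j+1)T$ and $|p_j-q_j|\le C\Lambda E_j$. Lemmas \ref{shift} and \ref{cross} yield
\[
\sum_{j<m}\|x_{p_j}-z_{q_j}\|_\B\le CW+C\sum_{j<m}\big(1+\eps\Lambda+\Lambda b_j(u)\big)E_j,\qquad m\le N .
\]
If $W=0$, this holds with $b_j=0$ by Lemma \ref{shift} alone. Put $\bar b_j=\int_0^Tb_j(u)\dd h(u)$, so that $\sum_j\bar b_j\le\alpha W$. By (H1) and (H2),
\[
|x(mT)-z(mT)|\le\mathcal E(x)+\mathcal E(z)+\eps M\int_0^T\sum_{j<m}\|x_{p_j}-z_{q_j}\|_\B\dd h(u),
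\]
where the last integral may be read as an upper integral. The right-hand side is nondecreasing in $m$, and therefore
\[
E_m\le\mathcal E(x)+\mathcal E(z)+C\eps(1+W)+C\sum_{j<m}\big(\eps+\eps^2\Lambda+\eps\Lambda\bar b_j\big)E_j .
\]
The coefficients of the $E_j$ add up to at most $C+C\eps\Lambda(1+W)$. The discrete Gronwall inequality completes the proof.
\end{proof}

\section{Periodic averaging principle}

As in \cite{MOR}, the theorem concerns solutions that are assumed to exist. They need not be unique. Solutions of \eqref{z} are understood to be absolutely continuous for $t\ge0$.

\begin{theorem}\label{main}
Assume {\rm(P1), (P2)} and {\rm(H1)--(H4)}, and let $x$ solve \eqref{x} on $[0,L/\eps]$.
\begin{itemize}
\item[\rm(a)] Let $z$ solve \eqref{z} on $[0,L/\eps]$. If $W=0$, or if $x$ and $z$ advance, then \eqref{est} holds.
\item[\rm(b)] Let $y$ solve \eqref{y} on $[0,L/\eps]$, with $\rho^y(0)\ge-d/\eps$ and $\rho^y(t)\ge\rho^y(s)-d$ for $s\le t$. If $W=0$, or if $x$ and $y$ advance, then \eqref{est} holds with $y$ in place of $z$.
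\end{itemize}
In both cases the error is $O(\eps)$ when $W$ and $\eps\Lambda$ stay bounded.
\end{theorem}
\begin{proof}
Clearly $\mathcal E(x)\le\eps^2M\alpha N\le C\eps$. In view of Theorem \ref{comp} and the inequality $1+\eps\Lambda\le e^{\eps\Lambda}$, it suffices to prove two statements.

\smallskip\noindent\textbf{Statement 1:} In case (a), $\mathcal E(z)\le C\eps(1+\eps\Lambda)(1+W)$.

For $u,t\in[0,T)$ and $j<N$, put $q_j=\rho^z(jT+u)$ and $q_j'=\rho(jT+u,z_{jT+t})+t-u$. Then
\[
z((j+1)T)-z(jT)=\frac\eps T\int_0^T\!\!\int_0^Tf(u,z_{q_j'})\dd h(u)\dd t .
\]
By (H2) and Lemma \ref{shift},
\begin{equation}\label{defect}
\mathcal E(z)\le C\eps\sup_{u,t}\Big(\eps\sum_{j<N}(1+|q_j-q_j'|)+\sum_kw_k\,n_k\Big),
\end{equation}
where $n_k$ is the number of $j<N$ with $k\in\langle q_j,q_j'\rangle$. Since $\langle jT+u,jT+t\rangle=\{j\}$, condition (H3) and Lemma \ref{shift} give
\[
|q_j-q_j'|\le T+C\eps\Lambda_0+\Lambda_1(C\eps+w_j)\le C(1+\eps\Lambda)=:B .
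\]
Hence the first term in parentheses in \eqref{defect} is at most $C(1+B)$, and we are done if $W=0$. Otherwise $z$ advances. If $k\in\langle q_j,q'_j\rangle$, then $|q_j-kT|\le B+T$. Two such indices $i<j$ therefore satisfy $c(j-i)-d\le2B+2T$. Thus $n_k\le C(1+B)$, as required.

\smallskip\noindent\textbf{Statement 2:} In case (b), $\mathcal E(y)\le C\eps(1+W)$.

By the definition of $f_0$, inequality \eqref{defect} holds for $y$ with $q_j=\rho^y(jT+u)$ and $q_j'=\rho^y(jT+t)$. Put $\rho_j=\rho^y(jT)$. Both $q_j$ and $q_j'$ lie in $[\rho_j-d,\rho_{j+1}+d]$, so
\[
\sum_{j<N}|q_j-q_j'|\le\rho_N-\rho_0+2dN\le C/\eps .
\]
This settles the case $W=0$. Otherwise $y$ advances. If $i<j$ are both counted by $n_k$, then $\rho_{i+1}+d\ge kT$ and $\rho_j-d<(k+1)T$. Hence $c(j-i-1)-d\le\rho_j-\rho_{i+1}<T+2d$, and $n_k\le C$.
\end{proof}

In the setting of \cite{MOR} we obtain their conclusion from hypotheses on the data alone, and without (C6) and (C8).

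\begin{corollary}\label{cor}
Let $\B=\B_\gamma$ with $\gamma>0$ and $a_0=0$, and fix $\phi\in\B$. Assume {\rm(H1), (H2)} and {\rm(H4)}. Suppose that $\rho(s,\psi)\le s$, that $\rho$ is Lipschitz in $\psi$ uniformly in $s$ and $\eps$, and that
\begin{equation}\label{growth}
\rho(0,0)\ge-d,\qquad\rho(t,0)-\rho(s,0)\ge c(t-s)-d\quad\text{for }s\le t .
\end{equation}
Then there is $J$, independent of $\eps$, such that all solutions of \eqref{x} and \eqref{y} on $[0,L/\eps]$ satisfy $|x-y|\le J\eps$.
\end{corollary}
\begin{proof}
By Lemma \ref{rough}(i), $W$ is bounded independently of $\eps$. For slow $x$, the norms $\|x_t\|_\B$ are uniformly bounded on $[0,L/\eps]$, and hence so is $|\rho^x(t)-\rho(t,0)|$. After enlarging $d$, all hypotheses of Theorem \ref{main}(b) hold.
\end{proof}

The corollary assumes fading memory and \eqref{growth}, which \cite{MOR} does not. Neither can be omitted, even if (C6) and (C8) are kept. In the examples, $h(t)=t$, superscripts denote components, and $\sat$ is the projection of $\R$ onto $[-1,1]$.

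\begin{example}[Counterexamples to {\cite[Theorem 4.1]{MOR}}]\label{false}
In both cases $g=0$, $L=1$, and $\rho$ is a step function of $s$ alone with $0\le\rho(s)\le s$. Also, $f$ is bounded, periodic and Lipschitz in $\psi$, and $|f(s,x_a)-f(s,x_b)|\le2|a-b|$ for every regulated $x$. Thus (C1)--(C9) hold. Both spaces belong to the class in \cite[Example 2.1]{MOR}.

(i) Take $\B=\B_\gamma$, $n=2$, $T=2$, $\phi=0$ and
\[
f(s,\psi)=\Big(1,\ (-1)^{\lfloor s\rfloor}\int_{-1}^0\sat\psi^1(\theta)\dd\theta\Big),\qquad
\rho(s)=\begin{cases}\lfloor s\rfloor,&\lfloor s\rfloor\text{ even},\\0,&\lfloor s\rfloor\text{ odd}.\end{cases}
\]
Then $f_0=(1,0)$ and $y(t)=(\eps t,0)$. For $\eps=1/(2m)$, however,
\[
x^2(1/\eps)=\eps^2\sum_{j=1}^{m-1}\Big(2j-\frac12\Big)\longrightarrow\frac14 .
\]

(ii) Take the bounded regulated functions with the supremum norm, $n=1$, $T=2\pi$, $\phi=\cos$, $\rho(s)=\frac\pi2\lfloor2s/\pi\rfloor$ and
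\[
f(s,\psi)=\frac{\sin s}2\,\limsup_{i\to\infty}\int_{-\pi}^0\sat\psi(\theta-2\pi i)\dd\theta .
\]
Here \eqref{growth} holds, $f_0=0$, and $f(s,x_a)=\sin s\sin a$ for every continuation $x$ of $\phi$. Since $\int_0^{2\pi}\sin s\sin\rho(s)\dd s=2$, we get $x(1/\eps)-y(1/\eps)=1/\pi$ for $\eps=1/(2\pi m)$.

The proof in \cite{MOR} fails where an integral of $f$ over a period is replaced by $Tf_0$, although the delayed argument still depends on the integration variable.
\end{example}

\begin{example}[Sharpness of Theorem \ref{main}]
Let $\B=\B_\gamma$, $a_0=-\infty$ and $n=2$.

(i) \emph{The factor $\eps W$.} Let $T=2\pi$, $\eps=1/(2\pi m)$, $\rho=s-1/\eps$, $g=0$ and $f=(0,\sin s\,\sat\psi^1(0))$. Let $\phi(\theta)=(b\sin\theta,0)$ on $[-1/\eps,0]$ and $\phi=0$ elsewhere, with $0<b\le1$. Then $\Lambda=0$, all solutions advance, and $y=z=0$ for $t\ge0$. Lemma \ref{rough}(ii) gives $\eps W=O(b)$, while $x^2(1/\eps)=b/2$.

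(ii) \emph{The growth in $\eps\Lambda$.} Let $T=1$, $\phi=0$, $f=(1,\sat\psi^1(0))$, $g=(0,1)$ and $\rho=\min\{s,\Lambda|\psi^2(0)|\}-1$. Suppose that $\lambda=\eps\Lambda$ lies in $[1,1+\log(1/\eps)]$. Then $W=0$, and $(\eps t,0)$ solves \eqref{y} and \eqref{z}. On $[0,1/\eps]$ the second component of \eqref{x} reads
\[
(x^2)'=\eps^2\max\{1,\min\{t,\Lambda x^2\}\} .
\]
Its solution is $\eps^2t$ up to $t=1/(\lambda\eps)$, and $\Lambda^{-1}e^{\lambda\eps t-1}$ afterwards. Indeed, $e^{\lambda\eps t-1}\le t$ at both ends of $[1/(\lambda\eps),1/\eps]$, hence throughout by convexity. The error at $t=1/\eps$ is $\eps e^{\lambda-1}/\lambda$. So the order $\eps$ is lost however slowly $\eps\Lambda$ tends to infinity.

(iii) \emph{The need to advance when $W>0$.} Let $T=1$, $\phi=(\mathbf 1_{(-1,0]},0)$, $f=(0,\sat\psi^1(0))$, $g=(0,1)$ and $\rho=\min\{0,|\psi^2(0)|/\eps-3\}$. Then $W$ and $\eps\Lambda$ are bounded, and $\hat\phi$ solves \eqref{y} and \eqref{z}. But $x^2(t)=\eps^2t+\max\{\eps t-2,0\}$, so the error at $t=3/\eps$ exceeds $1$.
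\end{example}

\section{Averaging on the half-line and delayed forcing}\label{sec:half}

Let $h$ satisfy (H1), let $r,\gamma>0$, and let $\Phi\colon[-r,0]\to\R^n$ be Lipschitz. We consider
\begin{equation}\label{xx}
\begin{aligned}
x(t)&=x(0)+\eps\int_0^t\big[F\big(s,\rho(s),x(s),x(\rho(s))\big)+R(s)\big]\dd h(s),\\
\rho(s)&=s-D(s,x(s))/\eps,\qquad x(\theta)=\Phi(\eps\theta)\ \text{ for }-r/\eps\le\theta\le0,
\end{aligned}
\end{equation}
where
\[
F(u,v,\xi,\eta)=\sum_{l\in\mathbb Z}F_l(u,\xi,\eta)e^{\ii lv},\qquad F_{-l}=\overline{F_l} .
\]
The functions $F_l$ and $D$ are $T$--periodic in $u$ and, like $\Phi$, independent of $\eps$. The remainder $R$ is any Borel function, possibly depending on $x$ and $\eps$, with $|R(s)|\le M(\eps+e^{-\gamma s})$. The modes $l\ne0$ describe forcing that passes through the delay. They make the integrand sensitive to $x(s)$ at order $1/\eps$, so Theorem \ref{comp} does not apply to them.

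In the slow time $\sigma=\eps t$, the averaged equation is
\begin{equation}\label{Z}
Z'(\sigma)=\mathcal F(Z_\sigma):=\frac1T\int_0^TF_0\big(u,Z(\sigma),Z(\sigma-D(u,Z(\sigma)))\big)\dd h(u),\qquad Z_0=\Phi .
\end{equation}
We assume the following.
\begin{itemize}
\item[(D1)] $F_0$ is bounded and $0\le D\le r$. Both are Borel, and Lipschitz in the state variables uniformly in $u$.
\item[(D2)] Either $F=F_0$, or $D$ is $C^2$ with bounded first and second derivatives and $\sum_{l\ne0}|l|\,\|F_l\|<\infty$. Here $\|F_l\|$ is the supremum plus the Lipschitz constant in all variables.
\item[(D3)] A solution $Z$ of \eqref{Z} tends to a point $z_*$. The maps $F_0(u,\cdot,\cdot)$ are $C^1$ on a common neighborhood of $(z_*,z_*)$, and their derivatives are continuous at this point uniformly in $u$, with value $(A(u),B(u))$. The equation
\[
w'(\sigma)=\mathcal Lw_\sigma:=\frac1T\int_0^T\big[A(u)w(\sigma)+B(u)w(\sigma-D(u,z_*))\big]\dd h(u)
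\]
is exponentially stable.
\end{itemize}
Let $U$ be a compact neighborhood of the closure of $Z([0,\infty))$. Put $\Delta(\eps)=0$ if $F=F_0$. Otherwise put
\[
\Delta(\eps)=\sup\Big\{\Big|\int_Ie^{\ii lD(u,\xi)/\eps}\dd\mu(u)\Big|:\ l\in\mathbb Z\setminus\{0\},\ \xi\in U,\ I\subset[0,T)\text{ an interval}\Big\}.
\]
From now on, constants may depend on the data just listed, but not on $\eps$, $R$, or the solution and its interval of existence.

\begin{theorem}\label{half}
Assume {\rm(H1)} and {\rm(D1)--(D3)}. There are $J,\delta_0>0$ such that, if $\eps+\Delta(\eps)\le\delta_0$, every solution of \eqref{xx} on any interval $[0,t_1]$ satisfies
\[
|x(t)-Z(\eps t)|\le J\big(\eps+\Delta(\eps)\big),\qquad0\le t\le t_1 .
\]
If $h(t)=t$, $D$ is smooth and $\sum_{p=1}^m|\partial_u^pD|>0$ on $[0,T]\times U$, then $\Delta(\eps)\le C\eps^{1/m}$.
\end{theorem}
\begin{proof}
Put $\delta=\eps+\Delta(\eps)$ and $N=\lfloor t_1/T\rfloor$. Define $X$ on $[-r,\eps NT]$ by $X=\Phi$ on $[-r,0]$, $X(\eps jT)=x(jT)$, and linear interpolation. The variation of $x$ over a period is at most $C\eps$. Hence $X$ has Lipschitz constant at most $C$, and $|x(t)-X(\eps t)|\le C\eps$ for $t\le NT$. Since $Z$ is also Lipschitz, it suffices to bound $e=X-Z$. By (D1),
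\begin{equation}\label{almost}
|\mathcal F(\psi)-\mathcal F(\chi)|\le C(1+\operatorname{Lip}\chi)\sup_{[-r,0]}|\psi-\chi| .
\end{equation}

\smallskip\noindent\textbf{Statement 1:} If $j<N$ and $\xi=x(jT)\in U$, then
\begin{equation}\label{res}
|X'(\sigma)-\mathcal F(X_\sigma)|\le C(\delta+e^{-\gamma\sigma/\eps})\qquad\text{for }\eps jT<\sigma<\eps(j+1)T .
\end{equation}

For $u\in[0,T)$, put
\[
\zeta(u)=x(jT+u)-\xi,\qquad\beta(u)=\frac{D(u,\xi+\zeta(u))-D(u,\xi)}\eps,
\]
and $\eta(u)=X(\eps jT-D(u,\xi))$. Then $|\zeta|\le C\eps$, $|\beta|\le C$ and
\[
\rho(jT+u)=jT+u-\beta(u)-D(u,\xi)/\eps .
\]
Consequently $|x(\rho(jT+u))-\eta(u)|\le C\eps$. We replace the last two arguments of $F$ by $\xi$ and $\eta(u)$, but keep the phase exact. Up to an error $C(\eps+e^{-\gamma jT})$, the slope $X'(\sigma)$ then equals
\[
\frac1T\sum_l\int_0^TG_l(u)e^{-\ii lD(u,\xi)/\eps}\dd h(u),\qquad G_l(u)=F_l(u,\xi,\eta(u))e^{\ii l(jT+u-\beta(u))} .
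\]
The term $l=0$ is $\mathcal F(X_{\eps jT})$, which is within $C\eps$ of $\mathcal F(X_\sigma)$ by \eqref{almost}. If other terms are present, then (D2) makes $\eta$ uniformly Lipschitz. Moreover,
\[
\beta(u)=\frac{\zeta(u)}\eps\cdot\int_0^1\nabla_\xi D(u,\xi+\vartheta\zeta(u))\dd\vartheta
\]
has variation at most $C$, since $\var\zeta\le C\eps$. Thus $\sup|G_l|+\var G_l\le C|l|\,\|F_l\|$ for $l\ne0$. By \eqref{abel}, these terms contribute at most $C\Delta(\eps)$, proving Statement 1.

\smallskip
Let $\nu\in(0,1]$ be so small that $U$ contains the closed $\nu$--neighborhood of $Z([0,\infty))$. Put $E(\sigma)=\sup_{[-r,\sigma]}|e|$, and let $\sigma_1$ be the largest $\sigma\le\eps NT$ with $E(\sigma)\le\nu$. The constants $C$ below do not depend on $\nu$.

\smallskip\noindent\textbf{Statement 2:} $E(\sigma)\le Ce^{C\sigma}\delta$ on $[0,\sigma_1]$.

On this interval \eqref{res} holds almost everywhere, so \eqref{almost} gives
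\begin{equation}\label{eprime}
|e'(\sigma)|\le C\big(E(\sigma)+\delta+e^{-\gamma\sigma/\eps}\big).
\end{equation}
The last term has integral at most $\eps/\gamma$, and Gronwall's inequality applies.

\smallskip\noindent\textbf{Statement 3:} For a suitable $\nu$, we have $E(\sigma_1)\le J_1\delta$ with $J_1$ independent of $\sigma_1$.

Since $Z\to z_*$, the derivative $Z'=\mathcal F(Z_\sigma)$ has a limit, which must be $0$. Choose $S=S(\nu)\ge r+1$ with $|Z-z_*|+|Z'|\le\nu$ on $[S-r,\infty)$. If $\sigma_1\le S$, Statement 2 suffices. Otherwise let $\sigma\in[S,\sigma_1]$, and note that $e^{-\gamma s/\eps}\le C\eps$ for $s\ge1$. Write $d_X,d_Z,d_*$ for the values of $D(u,\cdot)$ at $X(\sigma),Z(\sigma),z_*$. Then
\begin{multline*}
X(\sigma-d_X)-Z(\sigma-d_Z)-e(\sigma-d_*)\\
=[e(\sigma-d_X)-e(\sigma-d_*)]+[Z(\sigma-d_X)-Z(\sigma-d_Z)] .
\end{multline*}
As $|d_X-d_*|\le C\nu$, inequality \eqref{eprime} bounds the first bracket by $C\nu(E(\sigma)+\delta)$. As $|d_X-d_Z|\le CE(\sigma)$ and $|Z'|\le\nu$, the second is at most $C\nu E(\sigma)$. All state arguments of $F_0$ in $\mathcal F(X_\sigma)$ and $\mathcal F(Z_\sigma)$ are within $2\nu$ of $z_*$. For small $\nu$, the mean value theorem, (D3) and \eqref{res} therefore give
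\[
|e'(\sigma)-\mathcal Le_\sigma|\le\kappa(\nu)E(\sigma)+C\delta\qquad\text{a.e. on }[S,\sigma_1],
\]
where $\kappa(\nu)\to0$ as $\nu\to0$, independently of $S$ and $\eps$. Fix $\nu$ with $K_1\kappa(\nu)\le1/2$. By \eqref{voc}, $E(\sigma_1)\le2K_1(E(S)+C\delta)$, and Statement 2 bounds $E(S)$. This proves Statement 3.

\smallskip
If $J_1\delta_0<\nu$, then $E(\sigma_1)<\nu$. By continuity $\sigma_1=\eps NT$, and the first assertion follows.

For the second, compactness provides a fixed finite partition of $[0,T]$ and a constant $c'>0$ with the following property. For each piece and each $\xi\in U$, some $p\le m$ satisfies $|\partial_u^pD(\cdot,\xi)|\ge c'$ on that piece. Apply van der Corput's lemma if $p\ge2$, and integrate by parts if $p=1$.
\end{proof}

For bounded delays this extends the estimate for \eqref{x} and \eqref{y} to all times. We identify vectors with constant histories.

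\begin{corollary}
Let $\B=\B_\gamma$ with $a_0=0$, and let $f$ and $\phi$ be independent of $\eps$. Assume {\rm(H1), (H2), (H4)} and $s-d\le\rho(s,\psi)\le s$. Suppose that {\rm(D3)} holds for $F_0(u,\xi,\eta)=f(u,\xi)$, $D=0$ and $\Phi\equiv\phi(0)$. Then there is $J$ such that, for small $\eps$, solutions of \eqref{x} and \eqref{y} satisfy $|x(t)-y(t)|\le J\eps$ for as long as both exist.
\end{corollary}
\begin{proof}
The function $f(\cdot,\xi)$ is Borel, being the limit as $a\to\infty$ of $f(\cdot,\tilde x_a)$, where $\tilde x$ continues $\phi$ by the constant $\xi$. By \eqref{fade} and the bound $|x(t)-x(s)|\le C\eps(1+|t-s|)$ for $s,t\geq0$, we have
\[
\|x_a-x(s)\|_\B\le C(\eps+e^{-\gamma s})\qquad\text{for }s-d\le a\le s .
\]
So for $t\ge0$, $x$ solves \eqref{xx} with $F=F_0$ and an admissible remainder. The same holds for $y$, with $h(t)=t$ and $f_0$ in place of $f$. The two problems have the same averaged equation and the same $\mathcal L$. Apply Theorem \ref{half} to each.
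\end{proof}

\section{Application to extremum seeking through state--dependent delays}\label{sec:es}

\subsection{Problem statement}

We use the static map and the probing and demodulation signals of \cite[Section 5]{MOR}, and close the loop with the gradient law. Let $Q(\theta)=y^*+\frac H2(\theta-\theta^*)^2$ with $H<0$, and let $a,k,\omega>0$. The system is
\begin{equation}\label{es}
\begin{gathered}
\theta(t)=\hat\theta(t)+a\sin\omega t,\qquad\varphi(t)=t-\mathsf D(\theta(t)),\\
\hat\theta'(t)=\frac{2k}a\sin(\omega\varphi(t))\,Q(\theta(\varphi(t))),
\end{gathered}
\end{equation}
with $\hat\theta-\theta^*=\Phi$ on $[-r,0]$. The delay $\mathsf D\colon\R\to[0,r]$ is smooth, with bounded first and second derivatives. We do not require $\varphi$ to be increasing, and we do not study the predictor feedback of \cite{MOR}. The right-hand side is continuous and bounded on bounded sets of histories. Hence solutions exist and can be continued while they remain bounded (\cite[Chapter 2]{HV93}).

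Put $\eps=1/\omega$ and $x(s)=\hat\theta(\eps s)-\theta^*$. Then \eqref{es} becomes \eqref{xx} with $h(t)=t$, $T=2\pi$, $R=0$ and
\[
D(u,\xi)=\mathsf D(\theta^*+\xi+a\sin u),\qquad F(v,\eta)=\frac{2k}a\sin v\,\Big[y^*+\frac H2(\eta+a\sin v)^2\Big].
\]

\subsection{Convergence and the size of the residual set}

\begin{theorem}\label{esthm}
Assume $k|H|r<1$.
\begin{itemize}
\item[\rm(a)] Suppose that $\mathsf D'$ has no zeros, and put $m=2$; or that $\mathsf D'$ and $\mathsf D''$ have no common zeros, and put $m=4$. For every Lipschitz $\Phi$ there is $J$ such that, for all large $\omega$, every maximal solution of \eqref{es} is global and
\[
\limsup_{t\to\infty}|\hat\theta(t)-\theta^*|\le J\omega^{-1/m} .
\]
\item[\rm(b)] Suppose that $\mathsf D$ is affine with slope $b>0$ on a neighborhood of $[\theta^*-a,\theta^*+a]$, and that $y^*\ne-3Ha^2/8$. Then there are $c_0,J>0$ such that, for all large $\omega$, every solution with constant history $\Phi\equiv\xi_0$, $|\xi_0|\le c_0\omega^{-1/2}$, satisfies
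\[
|\hat\theta(t)-\theta^*-\xi_0|\le J/\omega\qquad\text{for all }t\ge0 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) The mean of $F$ in $v$ is $-\kappa\eta$, where $\kappa=k|H|$. The averaged equation is
\[
Z'(\sigma)=-\frac\kappa{2\pi}\int_0^{2\pi}Z(\sigma-D(u,Z(\sigma)))\dd u .
\]
It has a global solution, by continuity and linear growth. For $\sigma\ge r$,
\[
|Z'(\sigma)+\kappa Z(\sigma)|\le\kappa r\sup_{[\sigma-r,\sigma]}|Z'|\le\kappa^2r\sup_{[\sigma-2r,\sigma]}|Z| .
\]
Since $\kappa r<1$, Halanay's inequality gives $Z\to0$. The same computation shows that the linear equation in (D3) is exponentially stable.

Now truncate the argument $\eta$ of $F$ to $[-B,B]$, where $B=1+\sup|Z|$. Then (D1)--(D3) hold. The function $\sin u-\sin u_0$ vanishes at $u_0$ to order at most $2$, and orders of vanishing multiply under composition. Hence $\sum_{p\le m}|\partial_u^pD|>0$. Theorem \ref{half} gives $|x(s)-Z(\eps s)|\le J\eps^{1/m}$ for as long as $|x|\le B$. For small $\eps$ the level $B$ is thus never reached, and (a) follows.

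(b) Let $c_0\le1$; the constants below do not depend on $c_0$. Put $A=ab\omega$, $\chi(s)=\omega(\mathsf D(\theta^*)+bx(s))$ and $\chi_j=\chi(2\pi j)$. Suppose that $|\chi_i-\chi_0|\le2\pi$ for all $i\le j$. Since $|x'|\le C\eps$ while $|x|\le1$, we have
\begin{equation}\label{near}
|x(s)-\xi_0|\le C\eps\qquad\text{for }s\le2\pi(j+1).
\end{equation}
For small $\eps$ it follows that, on this interval, $|x|\le2c_0\eps^{1/2}$, $\rho(s)=s-\chi(s)-A\sin s$, and
\begin{equation}\label{chi}
\chi'(s)=b\sum_{l=1,3}c_l\sin\big(l(s-\chi(s)-A\sin s)\big)+O(c_0\eps^{1/2}),
\end{equation}
where $c_1=\frac{2k}a(y^*+\frac38Ha^2)\ne0$ and $c_3=-kHa/4\ne0$.

\smallskip\noindent\textbf{Statement 1:} With $\mathcal J_l$ denoting the Bessel functions,
\begin{equation}\label{map}
\begin{gathered}
\chi_{j+1}=\chi_j+\Gamma(\chi_j)+O(c_0\eps^{1/2}+\eps^{3/4}),\\
\Gamma(\chi)=-2\pi b\sum_{l=1,3}c_l\mathcal J_l(lA)\sin l\chi .
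\end{gathered}
\end{equation}

By van der Corput's lemma, the integral of $e^{-\ii lA\sin u}$ over any subinterval of $[0,2\pi]$ is $O(\eps^{1/2})$. Since $|\chi'|\le C$, it follows from \eqref{abel} and \eqref{chi} that $|\chi(2\pi j+u)-\chi_j|\le C\eps^{1/2}$ on $[0,2\pi]$. Hence
\[
G(u)=e^{\ii lu}\big(e^{-\ii l\chi(2\pi j+u)}-e^{-\ii l\chi_j}\big)
\]
satisfies $|G|\le C\eps^{1/2}$ and $\var G\le C$. The integral of $G(u)e^{-\ii lA\sin u}$ over the set $\{|\cos u|\le\eps^{1/4}\}$ is $O(\eps^{3/4})$, because this set has measure $O(\eps^{1/4})$. The complement splits into four intervals on which $A\cos u$ is monotone and at least $ab\,\eps^{-3/4}$ in modulus. There \eqref{abel} and van der Corput's lemma with $p=1$ again give $O(\eps^{3/4})$. So, when integrating \eqref{chi} over the period, we may replace $\chi(s)$ by $\chi_j$ at a cost $O(\eps^{3/4})$. The identity $\int_0^{2\pi}e^{\ii l(u-A\sin u)}\dd u=2\pi\mathcal J_l(lA)$ then gives \eqref{map}.

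\smallskip\noindent\textbf{Statement 2:} There is $\gamma_0>0$ such that, for all small $\eps$,
\[
\max\Gamma=-\min\Gamma\ge\gamma_0\eps^{1/2}\qquad\text{and}\qquad|\Gamma'|\le C\eps^{1/2}.
\]

We use the classical formula $\mathcal J_l(t)=\sqrt{2/(\pi t)}\,[\cos(t-l\pi/2-\pi/4)+O(1/t)]$ (see \cite[Chapter VIII]{St}). With $\vartheta=A-3\pi/4$, the cosines in $\mathcal J_1(A)$ and $\mathcal J_3(3A)$ are $\cos\vartheta$ and $-\sin3\vartheta$. These have no common zero. Thus both Fourier coefficients of the odd function $\Gamma$ are $O(\eps^{1/2})$, and the larger is at least a fixed multiple of $\eps^{1/2}$ in modulus. Statement 2 follows.

\smallskip
Choose a maximum point $\chi_-\in[\chi_0-2\pi,\chi_0]$ and a minimum point $\chi_+\in[\chi_0,\chi_0+2\pi]$ of $\Gamma$. For small $\eps$ the map $\chi\mapsto\chi+\Gamma(\chi)$ is increasing. It therefore sends $[\chi_-,\chi_+]$ into $[\chi_-+\gamma_0\eps^{1/2},\chi_+-\gamma_0\eps^{1/2}]$. Take first $c_0$ and then $\eps$ so small that the error in \eqref{map} is at most $\gamma_0\eps^{1/2}$. By induction, $\chi_j\in[\chi_-,\chi_+]$ for all $j$, and \eqref{near} gives (b).
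\end{proof}

\begin{remark}
Let $\mathsf D'>0$ everywhere, and assume the hypotheses of (b). Then the algorithm stalls throughout a zone of width of order $\omega^{-1/2}$, and the exponent $1/2$ in Theorem \ref{half} and Theorem \ref{esthm}(a) cannot be improved uniformly over the initial history.

It cannot be improved for a fixed history either. Take $\Phi\equiv\xi_0>0$, and take the gain so small that $\kappa r\le1/e$. Choose $\lambda\in(0,1/r]$ with $\kappa e^{\lambda r}=\lambda$. The usual first-crossing argument applied to $-Z'/Z$ shows that $Z>0$ and $-\lambda Z\le Z'\le-\kappa Z$, so the averaged solution enters the stalling zone without overshoot. We do not claim a lower bound on the residual of this particular solution of \eqref{es}; the optimality asserted in this paper, including in the abstract, is the uniform one given by part (b).

The delay $\frac12\sin^2(5\theta)$ simulated in \cite{MOR} falls under (a) with $m=4$. We do not claim that the exponent $1/4$ is optimal.
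\end{remark}

\section{Conclusions}

Periodic averaging with error $O(\eps)$ does not require the right-hand side to be Lipschitz under time shifts, and it tolerates delays whose sensitivity to the state is of order $1/\eps$. What it does require is control of the roughness of the history, forward motion of the delayed time when the history is rough, and an averaged equation that accounts for oscillations of the delay. Under the stability hypothesis (D3), the estimate for point delays holds for all times. When the forcing passes through the delay, an oscillatory integral enters the error. In gradient extremum seeking this can produce a stalling zone of width of order $\omega^{-1/2}$ around the optimizer.

\medskip
\noindent\textbf{Note on Remark 6.2.} The sentence ``It cannot be improved for a fixed history either'' claims more than is proved, and it is withdrawn together with the sketch that follows it. No other statement depends on it. The optimality of the exponent $1/2$ is established only in the sense of Theorem \ref{esthm}(b): for every large $\omega$ there are solutions, with constant histories depending on $\omega$, whose estimation error stays above a fixed multiple of $\omega^{-1/2}$ for all time.

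\end{document}
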